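\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\bar F}
\newcommand{\ind}{\mathbf{1}}

\title{On the Tail Capacity of Deep Generative Models\\ with Unrestricted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep generative models with Gaussian or log-concave latent variables are known to have light tails. The available inequalities involve the Lipschitz constant or the gradients of the network, and become empty as the weights grow. We remove this dependence for piecewise affine networks, proving sub-Gaussian and sub-exponential inequalities that hold for all weights. We then determine how much of a heavy tail an architecture can reproduce. For a network of rectified linear units with $d$ Gaussian inputs and $L\ge2$ hidden layers of width $w\ge Cd$, the number of orders of magnitude over which a power law can be followed lies between $(cw/d)^{dL}$ and $(Cw/d)^{dL}$. Reaching exceedance probability $\varepsilon$ takes of order $\log\log(1/\varepsilon)$ units. We also give weight-free limits for diffusion samplers and for gated networks, which need not be Lipschitz. For the usual smooth activations we show that no such limit exists.
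\end{abstract}

\noindent\emph{Keywords:} concentration of measure, diffusion models, Ehrhard's inequality, generative adversarial networks, heavy tails, log-concavity

\section{Introduction}

Many uses of simulation, from stress testing to the assessment of flood risk, require rare events to be produced at the correct frequency. Deep generative models are increasingly given this task. Such a model draws a latent vector $z\in\R^d$ from a simple distribution and returns $\hat f(z)\in\R^p$, where $\hat f$ is a trained neural network.

Tam \& Dunson (2025) showed that these models have light tails. Their main theorem states that if $z$ is Gaussian with covariance $\Sigma$ and $\hat f$ has Lipschitz constant $\mathcal L$, then for every unit vector $u$
\begin{equation}\label{td}
\Pr\big(|u^T[\hat f(z)-E\{\hat f(z)\}]|\ge t\big)\le 2\exp\{-t^2/(C^2p\mathcal L^2\|\Sigma\|)\}.
\end{equation}
This describes one fitted network at a time. The constant $\mathcal L$ is an outcome of training, and it is unbounded even over networks with one hidden unit. Hence \eqref{td} leaves open whether a fixed small architecture can, with suitable weights, imitate a Cauchy tail out to any level that a user might name.

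We settle this question. First, for piecewise affine networks we replace \eqref{td} and its log-concave analogue by inequalities in which $\mathcal L$, $\Sigma$ and $p$ do not appear. Second, we show that a network with $R$ affine pieces can follow a power law on $[1,T]$ only if $\log T\le CR$, and we give a sharp bound for Weibull tails heavier than the Gaussian. Third, we construct networks that attain the power law bound, which identifies the tail capacity jointly in depth, width and latent dimension. Finally, we extend the limitation to gated networks and diffusion samplers, and show that it fails for logistic and similar activations.

For the most common class of generators, therefore, no choice of weights removes the restriction on tails. The restriction is nevertheless mild, since the attainable range grows doubly exponentially with the number of units.

\subsection{Related work}

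Light tails of Lipschitz generators were studied by Wiese et al.\ (2019), Jaini et al.\ (2020) and Seddik et al.\ (2020). Within that framework there is little left to gain. Classical Gaussian concentration applied to $u^T\hat f$ removes the factor $p$ from \eqref{td}. The Kannan--Lov\'asz--Simonovits conjecture, now proved (see Bizeul et al., 2026), makes the log-concave version dimension-free. Tam et al.\ (2026) replace the Lipschitz constant by moments of the Jacobian. These results say that heavy tails require large derivatives. They do not limit what large derivatives can achieve.

Closest to our approach is Huster et al.\ (2021), who use the convex linear regions of a fixed network to identify its extreme value domain of attraction. They also report experiments in which tail accuracy depends on width. Their theory is asymptotic in the threshold and is not uniform in the weights. Approximating a long tail by light-tailed components, one per scale, goes back at least to Feldmann \& Whitt (1998). Linear regions were counted by Mont\'ufar et al.\ (2014), and Bailey \& Telgarsky (2018) used such counts to obtain size bounds for generators in Wasserstein distance. We know of no earlier result that determines the range over which an architecture can match a heavy tail.

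\section{Preliminaries}

\subsection{Piecewise affine networks}

A ReLU network with $L$ hidden layers computes $x_l=(W_lx_{l-1}+b_l)_+$ for $l=1,\ldots,L$, starting from $x_0=z$, and returns an affine function of $x_L$. The positive part acts coordinatewise. The width is the largest dimension among $x_1,\ldots,x_L$. Weights and biases are arbitrary real numbers.

\begin{definition}[Maps with $R$ pieces]
A map $\hat f:\R^d\to\R^p$ has $R$ pieces if $\R^d$ can be partitioned into convex Borel sets $P_1,\ldots,P_R$ on each of which $\hat f$ is affine.
\end{definition}

Continuity is not required. Besides leaky ReLU units, max pooling and residual connections, the definition thus admits operations such as vector quantization, which have no Lipschitz constant. The following count is standard; see Bailey \& Telgarsky (2018).

\begin{proposition}\label{pieces}
A ReLU network with $n$ hidden units has at most $2^n$ pieces. If it has $L$ hidden layers of width at most $w$, where $w\ge d$, then it has at most $(ew/d)^{dL}$ pieces.
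\end{proposition}

\subsection{Following a heavy tail}

Fix a unit vector $u\in\R^p$ and any centre $x_*\in\R$, such as the mean of $u^T\hat f(z)$. We write
\[
X=u^T\hat f(z)-x_*,\qquad \Fb(t)=\Pr(X>t),\qquad \omega_j=\Pr(z\in P_j,\ X>0).
\]
Lower tails are covered by changing the signs of $u$ and $x_*$. We measure accuracy in the tail by relative error.

\begin{definition}[Following a tail]
Let $A>1$. The variable $X$ follows the survival function $e^{-H}$ up to $T$ if
\[
A^{-1}e^{-H(t)}\le \Fb(t)\le Ae^{-H(t)}\qquad(1\le t\le T).
\]
\end{definition}

Our targets are the Pareto tail $t^{-\alpha}$ and the Weibull tail $\exp(-t^\beta)$, where $\alpha,\beta>0$. From now on $C$ and $c$ are positive constants that depend only on $A$ and on $\alpha$ or $\beta$. Their values may change between occurrences.

\section{Convexity and Concentration of Deep Generative Models}

Our tool is convexity on each piece, which is unaffected by the size of the weights. We treat Gaussian latent variables first.

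\begin{theorem}[Weight-free concentration with Gaussian latent variables]\label{gauss}
Let $z$ be Gaussian with any mean and covariance, and let $\hat f$ have $R$ pieces. For all $t>0$ and $\lambda\ge2$,
\begin{equation}\label{main}
\Fb(\lambda t)\le \Fb(t)^{\lambda^2/4}+\sum_{j=1}^R\omega_j\ind\{\omega_j^4<\Fb(t)\}.
\end{equation}
In particular, $\Fb(\lambda t)\le(R+1)\Fb(t)^{\lambda^2/4}$ unless $\Fb(t)$ lies in one of the $R$ intervals $(\omega_j^4,\omega_j^{4/\lambda^2})$.
\end{theorem}

To compare with \eqref{td}, put $x=\lambda t$. The first term of \eqref{main} is $\exp(-x^2/\sigma_t^2)$, where $\sigma_t^2=4t^2/\log\{1/\Fb(t)\}$ is determined by a single quantile of the output. If $\hat f$ is Lipschitz and $X$ has mean zero, Gaussian concentration gives $\sigma_t^2\le8\mathcal L^2\|\Sigma\|$, and Section~\ref{illus} shows that $\sigma_t$ can be smaller by an arbitrary factor. The sum vanishes for large $t$, so sub-Gaussianity is recovered, now also for discontinuous maps. The sum cannot be omitted, as $\hat f(z)=z+M(z-b)_+$ with large $M$ shows. The second assertion says that each piece disturbs sub-Gaussian decay in at most one window. On the scale of $\log\log\{1/\Fb(t)\}$, that window has length $2\log\lambda$ whatever the weights.

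For log-concave latent variables there is a sub-exponential version, and also a statement with no exceptional levels. Let $X_1,X_2,\ldots$ be independent copies of $X$, and let $\mathcal N_\lambda$ count the indices $n\ge1$ with $X_n>\lambda\max(0,X_1,\ldots,X_{n-1})$. Such observations are called geometric records (Eliazar, 2005).

\begin{theorem}[Weight-free concentration with log-concave latent variables]\label{logc}
Let $z$ be log-concave and let $\hat f$ have $R$ pieces. For all $t>0$ and $\lambda\ge2$,
\begin{equation}\label{main2}
\Fb(\lambda t)\le \Fb(t)^{\lambda/2}+\sum_{j=1}^R\omega_j\ind\{\omega_j^2<\Fb(t)\}.
\end{equation}
Moreover, $E(\mathcal N_\lambda)\le R\lambda/(\lambda-1)$ for all $\lambda>1$, and this constant is best possible for every $R$ and $\lambda$.
\end{theorem}

In an infinite run, the generator thus more than doubles its running maximum at most $2R$ times on average. For a Pareto sample, the $n$th observation does so with probability $2^{-\alpha}/n$ when $n\ge2$, and the expected total is infinite. The theorem includes Gaussian and strongly log-concave latent variables, and involves no isoperimetric constant.

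We next bound the range over which a heavy tail can be followed.

\begin{theorem}[Range of a heavy tail]\label{range}
Let $z$ be log-concave and let $\hat f$ have $R$ pieces.
\begin{enumerate}
\item[(i)] If $X$ follows $t^{-\alpha}$ up to $T$, then $\log T\le CR$.
\item[(ii)] Let $\beta<1$, or let $\beta<2$ and $z$ be Gaussian. If $X$ follows $\exp(-t^\beta)$ up to $T$, then $T^\beta\le CR^2$. For every $R\ge2$, some ReLU network with $R$ pieces and one Gaussian input achieves $T^\beta\ge cR^2$.
\end{enumerate}
\end{theorem}

The thresholds $\beta=2$ and $\beta=1$ are those of the sub-Gaussian and sub-exponential bounds of Tam \& Dunson (2025). The level by which the generator must have departed from the target is now known before training.

\subsection{Tail capacity of an architecture}

The number of pieces can be exponentially larger than the number of parameters, so one might expect Theorem~\ref{range}(i) to be wasteful for deep networks. It is not. Define the tail capacity $K(d,w,L)$ as the supremum of $\log T$ such that $X$ follows $t^{-\alpha}$ up to $T$, over ReLU networks with $z\sim N_d(0,I)$ and $L$ hidden layers of width at most $w$.

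\begin{theorem}[Tail capacity of ReLU generators]\label{capacity}
For every $\alpha>0$ and $A>1$ there are $c,C>0$ such that, for all $d\ge1$ and $L\ge2$,
\begin{align*}
(cw/d)^{dL}&\le K(d,w,L)\le C(ew/d)^{dL} &&(w\ge Cd),\\
2^{cwL}&\le K(d,w,L)\le C2^{wL} &&(C\le w\le Cd).
\end{align*}
The upper bounds hold for every log-concave latent distribution on $\R^d$. The least number of hidden units needed to follow $t^{-\alpha}$ down to probability $\varepsilon$ is of order $\log\log(1/\varepsilon)$ as $\varepsilon\to0$. This order is attained with $d=1$, and it is also attained with $L=2$.
\end{theorem}

For fixed $d$ and $L$, the capacity has exact order $w^{dL}$. No log-concave latent distribution improves on the Gaussian by more than a constant factor in width.

The lower bound requires the scales produced by different latent coordinates to multiply, although the network cannot multiply and has no layers to spare. We let each coordinate guess the value produced by its predecessors, and we check all guesses at once in the last layer. A guess is rarely right, but it is only needed on a tail event, which must be rare anyway. Appendix~\ref{construction} gives the details.

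\subsection{Gated and smooth setting}

A gated network has fully connected layers $x_l=(W_lx_{l-1}+b_l)_+\odot(W_l'x_{l-1}+b_l')$, where $\odot$ is the coordinatewise product, followed by an affine output. This covers squared ReLU units and ReLU-gated linear units. Such networks are generally not Lipschitz, so \eqref{td} does not apply, and their activation regions need not be convex. A weight-free limit still holds.

\begin{theorem}[Gated generators with Gaussian latent variables]\label{gated}
Let $z$ be Gaussian, and let $\hat f$ be a gated network with $L\ge1$ hidden layers and $N$ weights and biases. If $X$ follows $t^{-\alpha}$ up to $T$, then $\log T\le\exp(CNL^2)$.
\end{theorem}

Inequality \eqref{td} allows any Lipschitz activation. The next result shows that a weight-free theorem cannot be equally general.

\begin{proposition}[Smooth activations]\label{smooth}
Let the activation be the logistic, hyperbolic tangent, softplus, ELU, SiLU or GELU function. For all $\alpha$, $A$ and $T$, there is a network with five hidden units and input $z\sim N_2(0,I)$ whose output follows $t^{-\alpha}$ up to $T$.
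\end{proposition}

\section{Diffusion Models}

The sampler of Ho et al.\ (2020) starts from a Gaussian vector $x_J\in\R^p$ and runs a recursion of the form
\begin{equation}\label{ddpm}
x_{\tau-1}=a_\tau x_\tau+b_\tau\hat f(x_\tau,\tau)+c_\tau\epsilon_\tau\qquad(\tau=J,\ldots,1),
\end{equation}
with fixed coefficients and independent Gaussian noise. Like Salmona et al.\ (2022) and Tam \& Dunson (2025), we regard all the noise as one latent vector. A count of pieces then takes the place of the product of Lipschitz constants.

\begin{theorem}[Diffusion models with unrestricted weights]\label{diffusion}
Suppose that each $\hat f(\cdot,\tau)$ has at most $R$ pieces. Then the inequalities of Theorems~\ref{gauss} and~\ref{logc}, and the upper bounds of Theorem~\ref{range}, hold for $X=u^Tx_0-x_*$ with $R^J$ in place of $R$.
\end{theorem}

In particular, a power law can be followed only while $\log T\le CR^J$, for any denoiser weights and any noise schedule.

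\section{Illustrations}\label{illus}

We give two examples that can be computed by hand. Let $z\sim N(0,1)$ and
\[
\hat f(z)=z+M\{z_+-(z-1/M)_+\},\qquad M\ge1,
\]
and centre the output at its mean. The Lipschitz constant is $M+1$, so \eqref{td} is uninformative below levels of order $M$. The three pieces have $\omega_1=0$, $\omega_2\le1/M$ and $\omega_3>0.15$, while $\Fb(5)\le\Pr(z>4)\le e^{-8}<\omega_3^4$. Theorem~\ref{gauss} gives $\Fb(x)\le\exp(-2x^2/25)+1/M$ for $x\ge10$. This bound improves as the network becomes steeper.

Next take the bivariate Cauchy target simulated by Tam \& Dunson (2025). Each coordinate has survival function between $1/(4t)$ and $1/(\pi t)$ for $t\ge1$. By Theorem~\ref{capacity}, two hidden layers with $O(\log\log n)$ units can match this function within a constant factor down to probability $1/n$, and no smaller order of size suffices. Gaussian concentration forces any such network with standard Gaussian input to have $\mathcal L\ge cn/(\log n)^{1/2}$ for large $n$. The demand on slopes thus grows far faster than the demand on size.

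\section{Discussion}

A piecewise affine generator faces two separate limits on its tails. One is set by its slopes and is described by \eqref{td}. The other is set by its architecture and is described by Theorem~\ref{capacity}. For large networks with moderate weights, the first is the tighter. The second applies to every training procedure and cannot be relaxed by rescaling. Our construction uses very large weights, and we do not claim that training would find it.

Several cases remain open. Theorem~\ref{capacity} does not determine the capacity of a single hidden layer, and we do not know whether the exponent in Theorem~\ref{gated} is optimal. Our lower bounds concern one tail of one projection. We have not treated latent variables on curved manifolds, where the pieces need not be geodesically convex.

\appendix
\section*{Supplementary material}

\section{Preliminaries on Convexity and Polynomials}

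Let $\Phi$ be the standard normal distribution function, let $\Lambda=-\log(1-\Phi)$, and let $h=\Lambda'$. We use the following published results.

\begin{enumerate}
\item[(F1)] Let $B_0,B_1$ be convex Borel sets of positive probability, and let $B_s=(1-s)B_0+sB_1$ for $0<s<1$. If $z$ is log-concave, then
\[
\log\Pr(z\in B_s)\ge(1-s)\log\Pr(z\in B_0)+s\log\Pr(z\in B_1)
\]
(Pr\'ekopa, 1973). If $z$ is Gaussian, the same holds with $\Phi^{-1}$ in place of $\log$ (Ehrhard, 1983).
\item[(F2)] With $v(s)=h(s)-s>0$, we have $h'=hv$, $0<h'<1$ and $h'+v^2>1$ (Sampford, 1953).
\item[(F3)] Let $z$ be standard Gaussian, let $\Pi$ be a nonzero polynomial of degree at most $k$, and let $Q=E\{\Pi(z)^2\}$. There is an absolute constant $C_0$ such that $\Pr\{|\Pi(z)|\le\epsilon Q^{1/2}\}\le C_0k\epsilon^{1/k}$ for all $\epsilon>0$ (Carbery \& Wright, 2001). Also, $\{E|\Pi(z)|^r\}^{1/r}\le(r-1)^{k/2}Q^{1/2}$ for $r\ge2$ (Janson, 1997, Chapter 5).
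\end{enumerate}

Put $\Fb_j(t)=\Pr(z\in P_j,\ X>t)$, so that $\Fb=\sum_j\Fb_j$ and $\Fb_j(0)=\omega_j$.

\begin{lemma}\label{convex}
Let $\nu=1$ and $z$ be log-concave, or let $\nu=2$ and $z$ be Gaussian. Then $g_j=(-\log\Fb_j)^{1/\nu}$ is a nondecreasing convex function from $\R$ to $[0,\infty]$.
\end{lemma}

\begin{proof}
Since $X$ is affine on $P_j$, the sets $B(t)=P_j\cap\{X>t\}$ are convex and decreasing, and $(1-s)B(t)+sB(t')\subset B\{(1-s)t+st'\}$. The case $\nu=1$ follows from (F1).

In the Gaussian case, (F1) shows that $-\Phi^{-1}(\Fb_j)$ is convex. As $g_j=\Lambda^{1/2}\{-\Phi^{-1}(\Fb_j)\}$, it suffices to show that the increasing function $\Lambda^{1/2}$ is convex. The function $2\Lambda-h/v$ tends to zero at $-\infty$. By (F2), its derivative is $h\{1-(1-h')/v^2\}>0$. Hence $2\Lambda\Lambda''=2\Lambda hv\ge h^2=(\Lambda')^2$, as required.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{pieces}}

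\begin{proof}
Partition the inputs according to which hidden units have positive argument. By induction over layers, each class is defined by strict and weak affine inequalities, and the network is affine on it. There are at most $2^n$ classes.

Within a class for the first $l-1$ layers, layer $l$ records the signs of at most $w$ affine functions on $\R^d$. Any $d+1$ of these have a nontrivial linear combination that is constant, so they cannot realize all sign patterns. By the lemma of Sauer (1972), there are at most $\sum_{i\le d}\binom wi\le(ew/d)^d$ patterns. Multiply over layers.
\end{proof}

\subsection{Proof of Theorem \ref{gauss}}

\begin{proof}
We treat both values of $\nu$ in Lemma~\ref{convex}, and we may assume that $\Fb(t)>0$. Suppose that $\omega_j^{2^\nu}\ge\Fb(t)$. Then $g_j(0)$ is finite, and $g_j(0)\le g_j(t)/2$ because $\Fb_j\le\Fb$. Convexity gives
\[
g_j(\lambda t)\ge\lambda g_j(t)-(\lambda-1)g_j(0)\ge\lambda g_j(t)/2 .
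\]
Thus $\Fb_j(\lambda t)\le\Fb_j(t)^{(\lambda/2)^\nu}$. The exponent is at least one, so these pieces together contribute at most $\Fb(t)^{(\lambda/2)^\nu}$. Every other piece contributes at most $\omega_j$. Taking $\nu=2$ proves \eqref{main}.

If $\Fb(t)$ avoids the stated intervals, then $\omega_j^4<\Fb(t)$ implies $\omega_j\le\Fb(t)^{\lambda^2/4}$. This proves the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{logc}}

\begin{proof}
The preceding proof with $\nu=1$ gives \eqref{main2}. For the records, conditioning on $X_n$ and summing a geometric series gives
\[
E(\mathcal N_\lambda)\le E\left[\frac{\ind\{X>0\}}{\Fb(X/\lambda)}\right]\le\sum_{j:\,\omega_j>0}E\left[\frac{\ind\{z\in P_j,\ X>0\}}{\Fb_j(X/\lambda)}\right].
\]
The first inequality is an equality if $X$ has no atoms. Fix $j$, and let $Y>0$ have survival function $S=\Fb_j/\omega_j$ on $[0,\infty)$. The $j$th term is $E\{1/S(Y/\lambda)\}$. Since $-\log S$ is convex and vanishes at zero, $S(y/\lambda)\ge S(y-)^{1/\lambda}$, an inequality familiar from reliability theory (Barlow \& Proschan, 1975). Also $\Pr\{S(Y-)\le s\}\le s$ for $0\le s\le1$. The term is therefore at most $\int_0^1s^{-1/\lambda}\,ds=\lambda/(\lambda-1)$.

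For sharpness, let $z$ be standard exponential and $x_*=0$. Let $\hat f$ be continuous with $\hat f(0)=0$ and slope $M^j$ on $[(j-1)B,jB]$ for $j=1,\ldots,R$, and extend the outer pieces linearly. If $z=(j-1)B+s$ with $0<s<B$, then $\hat f^{-1}\{\hat f(z)/\lambda\}\to(j-1)B+s/\lambda$ as $M\to\infty$. By Fatou's lemma,
\[
\liminf_{M\to\infty}E(\mathcal N_\lambda)\ge R\int_0^Be^{-s(1-1/\lambda)}\,ds .
\]
Now let $B\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{range}}

\begin{proof}
The upper bounds use Lemma~\ref{bends} below. For (i), take $\nu=1$, $\rho=\max(3,e^{2/\alpha})$ and $t_i=(eA)^{1/\alpha}\rho^i$. At $t_i$, the function $\alpha\log t-\log A$ exceeds its chord over $[t_{i-1},t_{i+1}]$ by
\[
\alpha(\log\rho)(\rho-1)/(\rho+1)\ge1.
\]
Hence $T<t_{n+1}$ for $n=\lfloor4A^2R\rfloor+1$, which proves (i).

For (ii), choose $\nu$ as in Lemma~\ref{convex} with $\beta<\nu$. We may assume that $T$ exceeds a large constant. On $[T/2,T]$, the function $\gamma(t)=(t^\beta-\log A)^{1/\nu}$ then satisfies $\gamma\ge cT^{\beta/\nu}$ and $\gamma''\le-cT^{\beta/\nu-2}$. Take a grid in this interval with spacing $\Delta=C_1T^{1-\beta/2}$. The excess over each chord is at least $cC_1^2T^{\beta/\nu-\beta}/2$. This is at least $\gamma(t_0)^{1-\nu}$ when the constant $C_1$ is large enough. The lemma gives $T/(2\Delta)\le4A^2R+2$, so $T^\beta\le CR^2$.

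For attainment, let $g(t)=\Lambda^{-1}(t^\beta)$ for $t\ge1$, and note that $g(1)>0$. Both $g(t)$ and $h\{g(t)\}$ are of order $t^{\beta/2}$. Differentiating $\Lambda(g)=t^\beta$ twice and using $0<h'<1$ gives $|g''(t)|\le Ct^{\beta/2-2}$. Let $\tilde g$ interpolate $g$ linearly at $t_i=(1+i\epsilon)^{2/\beta}$ for $0\le i<R$, where $0<\epsilon\le1$. Then $t_{i+1}\le Ct_i$ and $t_{i+1}-t_i\le C\epsilon t_i^{1-\beta/2}$. On $[1,t_{R-1}]$ it follows that
\[
|\tilde g(t)-g(t)|\le C\epsilon^2t^{-\beta/2},\qquad |\Lambda\{\tilde g(t)\}-t^\beta|\le C\epsilon^2 .
\]
Fix $\epsilon$ so that the last bound is at most $\log A$. Let $\hat f$ be the inverse of $\tilde g$, extended by the value one on the left and linearly on the right. This is a ReLU network with $R$ pieces. For $z\sim N(0,1)$ we have $\Pr\{\hat f(z)>t\}=\exp[-\Lambda\{\tilde g(t)\}]$ on $[1,t_{R-1}]$, and $t_{R-1}^\beta\ge\epsilon^2R^2$.
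\end{proof}

\begin{lemma}\label{bends}
In the setting of Lemma~\ref{convex}, let $X$ follow $e^{-H}$ up to $T$. Let $1\le t_0<\cdots<t_{n+1}\le T$ with $H(t_0)>\log A$, and put $\gamma=(H-\log A)^{1/\nu}$. Suppose that at each $t_i$ with $1\le i\le n$, the function $\gamma$ exceeds its chord over $[t_{i-1},t_{i+1}]$ by at least $\gamma(t_0)^{1-\nu}$. Then $n\le4A^2R$.
\end{lemma}

\begin{proof}
On the grid, $A^{-2}\le\sum_j\exp(\gamma^\nu-g_j^\nu)\le1$. Hence
\[
\psi_j(i)=\gamma(t_0)^{\nu-1}\{g_j(t_i)-\gamma(t_i)\}
\]
satisfies $0\le\psi_j(i)\le g_j(t_i)^\nu-\gamma(t_i)^\nu$, and $\sum_je^{-\psi_j(i)}\ge A^{-2}$ for each $i$.

Fix $j$. The indices at which $\psi_j$ is finite form an initial segment. For those with $1\le i\le n$, convexity of $g_j$ and the hypothesis give
\[
\psi_j(i)+1\le\max\{\psi_j(i-1),\psi_j(i+1)\}.
\]
Once the sequence rises by at least one, it must therefore keep doing so. These indices thus split into a run on which $\psi_j$ falls by at least one per step and a run on which it rises by at least one per step. Consequently $\sum_{i=1}^ne^{-\psi_j(i)}\le2/(1-e^{-1})<4$. Summing over $j$ gives $nA^{-2}\le4R$.
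\end{proof}

\subsection{Proof of Theorem \ref{gated}}

We show that a long power law forces many polynomials in the weights to take values of very different sizes. A counting device from algebraic complexity (Shoup \& Smolensky, 1997) limits how many such values there can be.

\begin{proof}
Absorb the latent mean and covariance, $u$ and $x_*$ into the parameters. Then $z$ is standard Gaussian and the parameter vector $\theta$ has at most $N$ entries. Put $k=2^L$. For each of the at most $2^N$ activation patterns $s$, replace each positive part by the identity or by zero, as $s$ prescribes. This gives a polynomial $\Pi_s(z;\theta)$, and at every $z$ the output $X$ equals one of these polynomials.

By induction over layers, $\Pi_s$ has degree at most $k$ in $z$ and at most $2k-1$ in $\theta$, and its coefficients are nonnegative integers with sum at most $N^{2k-1}$. Mixed Gaussian moments of order at most $2k$ are integers in $[0,(2k)^k]$. Hence $Q_s(\theta)=E\{\Pi_s(z;\theta)^2\}$ is a polynomial of degree at most $4k$. Its coefficients are nonnegative integers with sum at most $N^{4k}(2k)^k\le2^{6kN}$.

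Now fix the actual value of $\theta$. Let $\lambda=(2A^2)^{1/\alpha}$, let $C_1$ be a large constant, and suppose that $t\le T/\lambda$ and $\log t\ge C_1(k+N)$. Then $\Pr(t<X\le\lambda t)\ge t^{-\alpha}/(2A)$, so some pattern $s$ satisfies
\[
\Pr(t<\Pi_s\le\lambda t)\ge2^{-N}t^{-\alpha}/(2A)\ge t^{-\alpha-1}.
\]
The first part of (F3) gives $Q_s^{1/2}\le\lambda t(C_0kt^{\alpha+1})^k$. The second part with $r=2\alpha+2$, together with Markov's inequality, gives $Q_s\ge tr^{-k}$. For $C_1$ large enough, therefore,
\begin{equation}\label{sizes}
\tfrac12\log t\le\log Q_s(\theta)\le C_1k\log t .
\end{equation}
Define $t_i$ by $\log t_i=C_1(k+N)(6C_1k)^{i-1}$, and suppose that $t_n\le T/\lambda$. By \eqref{sizes}, there are polynomials $Q_1,\ldots,Q_n$ among the $Q_s$ with $Q_1(\theta)\ge4$ and $Q_{i+1}(\theta)\ge Q_i(\theta)^3$.

Any two of the $2^n$ products $\prod_{i\in I}Q_i(\theta)$, for $I\subset\{1,\ldots,n\}$, differ by a factor of at least two. Their subset sums are therefore distinct. Hence the $2^{2^n}$ polynomials $\sum_{I\in\mathcal I}\prod_{i\in I}Q_i$, indexed by families $\mathcal I$ of subsets, are distinct. Each has degree at most $4kn$ and integer coefficients in $[0,2^{7kNn}]$. Counting such polynomials yields
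\[
2^n\le8kNn\binom{N+4kn}{N}\le8kNn\{e(1+4kn/N)\}^N .
\]
If $y=n/N\ge1$, taking logarithms gives $y\le C+2L+2\log_2y$. Thus $n\le CNL$ in all cases. It follows that $T<\lambda t_n$ for some $n\le CNL+1$, and so $\log T\le\exp(CNL^2)$.
\end{proof}

\subsection{Proof of Proposition \ref{smooth}}

\begin{proof}
For each listed activation $\sigma$, the function $e^x$ is a locally uniform limit of affine rescalings of one unit. As $B\to\infty$, use $\sigma(x-B)/\sigma(-B)$ for the logistic, softplus and SiLU functions, $\sigma(x/B-B)/\sigma(-B)$ for GELU, and $e^B\{\sigma(x-B)+1\}$ for ELU. The hyperbolic tangent is a rescaled logistic function.

We obtain squares from finite differences, as is usual in approximation theory (Pinkus, 1999). The function
\[
\exp\Big\{\sum_{i=1}^2\frac{e^{\epsilon z_i}+e^{-\epsilon z_i}-2}{2\alpha\epsilon^2}\Big\}
\]
is a locally uniform limit of networks with four units in the first layer and one in the second. Letting $\epsilon\to0$, so is $\exp\{\|z\|_2^2/(2\alpha)\}$. This variable has survival function exactly $t^{-\alpha}$ on $[1,\infty)$, because $\|z\|_2^2/2$ is standard exponential. Survival functions converge uniformly when the limit law is continuous, and $t^{-\alpha}$ is bounded away from zero on $[1,T]$.
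\end{proof}

\section{Construction of Long Power Laws and Proof}\label{construction}

A switch unit returns $\xi\ind\{\chi>0\}$, where $\xi$ and $\chi$ are affine functions of the preceding layer. One such unit can carry a value forward, and two can compute $\xi\ind\{\chi\in(a,b]\}$. A switch network consists of hidden layers of these units and an affine output.

\begin{lemma}\label{switch}
For any switch network of width $w$, any input distribution and any $\epsilon>0$, some ReLU network of the same depth and width $2w$ agrees with it with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Replace each unit by $(M^2\chi-M+\xi)_+-(M^2\chi-M)_+$. For fixed $(\xi,\chi)$, this equals $\xi\ind\{\chi>0\}$ for all large $M$. By induction over layers, the two networks agree at any fixed input for all large $M$. Apply dominated convergence.
\end{proof}

The next lemma is a multiplicative form of the digit extraction of Bartlett et al.\ (1998).

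\begin{lemma}\label{table}
Let $b>1$ and $x_0,\zeta>0$, let $\xi$ be affine, and let $n\le M^\ell$ for positive integers $n,M,\ell$. Then
\[
x\mapsto\sum_{k=0}^{n-1}\zeta^k\xi(x)\ind\{x_0b^{-k-1}<x\le x_0b^{-k}\}
\]
is computed by a switch network with $\ell$ hidden layers of width $4M$.
\end{lemma}

\begin{proof}
Start from $(x,y)=(x,\xi(x))$. For $v=M^{\ell-1},\ldots,M,1$ in turn, use one layer to apply
\[
(x,y)\mapsto\sum_{a=0}^{M-1}(b^{av}x,\zeta^{av}y)\,\ind\{x_0b^{-\min(n,(a+1)v)}<x\le x_0b^{-av}\}.
\]
An input outside $(x_0b^{-n},x_0]$ is sent to $(0,0)$ and stays there. For an input in the $k$th interval, each layer removes the leading base-$M$ digit of $k$ and multiplies $y$ by the matching power of $\zeta$. Output the final $y$.
\end{proof}

\subsection{Proof of Theorem \ref{capacity}}

\begin{proof}
The upper bounds follow from Proposition~\ref{pieces} and Theorem~\ref{range}(i). For the lower bounds, we show that there is an integer $r$, depending only on $\alpha$ and $A$, such that
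\begin{equation}\label{goal}
K(d,66rmd,L)\ge m^{dL}\qquad\text{for all integers } m\ge2,\ L\ge2,\ d\ge1 .
\end{equation}

\emph{Step 1: constants.} Let $q=A^{-1/4}$ and $\rho=q^{-1/\alpha}$. We aim to output a value near $\rho^k$ with probability near $(1-q)q^k$, for $0\le k<rm^{dL}$. For $i\ge1$ put
\[
s_i=m^{L(i-1)},\qquad S_i=\rho^{s_i},\qquad\delta_i=S_i^{-\alpha r/2},\qquad\eta_i=S_i^{-r}+\frac{6S_i^{-\alpha r/4}}{1-q},
\]
and let $\eta_0=(q^r+\eta_1)/(1-q)$. Since $s_i\ge i$, the sum $\eta=\sum_{i\ge0}\eta_i$ tends to zero as $r\to\infty$, uniformly in $m$ and $L$. Fix $r\ge2$ so that, for all $m$ and $L$,
\begin{equation}\label{choice}
\alpha r\ge4,\quad r\log\rho\ge2,\quad q^{r/2-1}\le1-q,\quad\eta<1-q,\quad e^\eta<\min(\rho,1/q).
\end{equation}
Let $\kappa_1=1-q$, and let $\kappa_i=1$ for $i\ge2$.

\emph{Step 2: one latent coordinate.} Fix $i$, and write $S,\delta,\kappa$ for $S_i,\delta_i,\kappa_i$. We build two branches, indexed by $\mu\in\{1,m\}$. Branch $1$ reads $x=z_i$ and has $n_1=rm$. Branch $m$ reads $x=-z_i$ and has $n_m=rm^{L-1}$. In branch $\mu$, set
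\[
b=S^{\alpha\mu},\qquad x_0=\frac{2(2\pi)^{1/2}\kappa S^\mu b^{-r}}{\delta(1-1/b)},\qquad I_k=(x_0b^{r-k-1},x_0b^{r-k}]\quad(r\le k<n_\mu).
\]
The interval $I_k$ has length $2(2\pi)^{1/2}\kappa S^\mu b^{-k}/\delta$. Also $x_0\le\eta_i$, because $1/b\le q$ and $\mu(1-\alpha r)+\alpha r/2\le-\alpha r/4$.

For $x\in I_k$, let $a_{i\mu}=1$, let $G_{i\mu}$ be the image of $x$ under the increasing affine map of $I_k$ onto $(0,2S^\mu]$, and let $V_{i\mu}=S^{\mu k}G_{i\mu}$. Outside these intervals, let all three be zero. On $I_k$, the three functions are linear combinations, with coefficients free of $k$, of
\[
1,\qquad b^{k-r}x,\qquad S^{\mu(k-r)},\qquad(bS^\mu)^{k-r}x .
\]
Since $n_\mu\le(rm)^{L-1}$, Lemma~\ref{table} computes them with $L-1$ layers of width $16rm$. Put $a_i=a_{i1}+a_{im}$ and $V_i=V_{i1}+V_{im}$. At most one branch is active, so $a_i\in\{0,1\}$. Moreover $\Pr(a_i=1)\le\Pr(|z_i|\le\eta_i)\le\eta_i$.

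The value $G_{i\mu}$ is the guess. It will be tested against the windows
\[
U_{il}(y)=(S^ly,\ S^ly+\delta S^{-\alpha l}]\qquad(0\le l<\mu).
\]
These are disjoint for $y\ge1$, since $\delta\le\eta<\rho-1$. If $1\le y<S$, they also lie in $(0,2S^\mu]$. For such $y$, the conditions $x\in I_k$ and $G_{i\mu}\in U_{il}(y)$ define an interval of values of $z_i$. We call it $E_{ij}(y)$, where $j=\mu k+l$. Its length is $(2\pi)^{1/2}\kappa S^{-\alpha j}$.

Branch $1$ produces each integer $j\in[r,rm)$ once, and branch $m$ produces each integer $j\in[rm,rm^L)$ once. The intervals $E_{ij}(y)$ are disjoint and lie in $[-\eta_i,\eta_i]$. Therefore
\begin{equation}\label{prob}
(1-\eta_i)\kappa_iq^{js_i}\le\Pr\{z_i\in E_{ij}(y)\}\le\kappa_iq^{js_i}.
\end{equation}
On $E_{ij}(y)$ we have $S^jy<V_i\le(1+\delta)S^jy$. As $\delta+S^{-r}\le\eta_i$, this gives
\begin{equation}\label{value}
\rho^{js_i}y\le y+V_i\le(1+\eta_i)\rho^{js_i}y .
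\end{equation}

\emph{Step 3: the network.} Let $Y_0$ be a nondecreasing step function of $|z_1|$ that equals $\rho^k$ with probability $(1-q)q^k$ for $1\le k<r$, and equals one otherwise. It needs at most $2r$ switch units in the first layer. Since $\Pr(Y_0=1)=1-q+q^r>\eta_1$, we have $Y_0=1$ whenever $a_1=1$. Define $Y_i=Y_0+V_1+\cdots+V_i\ge1$ and
\[
D_i=a_i+a_i\ind\{Y_{i-1}\ge S_i\}-\sum_{\mu\in\{1,m\}}\sum_{l=0}^{\mu-1}\ind\{G_{i\mu}\in U_{il}(Y_{i-1})\}.
\]
The double sum is at most $a_i$, so $D_i$ is a nonnegative integer. It vanishes exactly when either $a_i=0$, or $Y_{i-1}<S_i$ and $z_i\in E_{ij}(Y_{i-1})$ for some $j$. Let $B$ be an upper bound for the bounded function $Y_d$, and set
\[
X^\circ=Y_d-B\sum_{i=1}^dD_i .
\]
Then $X^\circ=Y_d$ if every $D_i$ vanishes, and $X^\circ\le0$ otherwise.

All of $a_i$, $G_{i\mu}$ and $Y_i$ are affine functions of layer $L-1$ of a switch network of width at most $32rmd+2r\le33rmd$. One further layer, with at most $(2m+3)d+1$ units, computes $X^\circ$.

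\emph{Step 4: its distribution.} We claim that $\{D_1=\cdots=D_i=0\}$ is a disjoint union of events $\Omega_{i,k}$, for $0\le k<rs_{i+1}$, that depend only on $z_1,\ldots,z_i$ and satisfy
\begin{equation}\label{induct}
1\le\frac{Y_i}{\rho^k}\le\prod_{l=1}^i(1+\eta_l)\ \text{ on }\Omega_{i,k},\qquad
\prod_{l=0}^i(1-\eta_l)\le\frac{\Pr(\Omega_{i,k})}{(1-q)q^k}\le1+\eta_0 .
\end{equation}
For $i=1$, take $\Omega_{1,k}=\{a_1=0,\ Y_0=\rho^k\}$ if $k<r$, and $\Omega_{1,k}=\{z_1\in E_{1k}(1)\}$ if $r\le k<rm^L$. We have $\Pr(\Omega_{1,0})=1-q+q^r-\Pr(a_1=1)$, which meets \eqref{induct} by the choice of $\eta_0$. The cases $1\le k<r$ are exact. The others follow from \eqref{prob} and \eqref{value}.

Let $i\ge2$. By \eqref{choice} and the induction hypothesis, $\rho^k\le Y_{i-1}<\rho^{k+1}$ on $\Omega_{i-1,k}$. On that event, therefore, $Y_{i-1}<S_i$ if and only if $k<s_i$. Define
\begin{align*}
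\Omega_{i,k}&=\Omega_{i-1,k}\cap\{a_i=0\}&&(0\le k<rs_i),\\
\Omega_{i,js_i+k}&=\Omega_{i-1,k}\cap\{z_i\in E_{ij}(Y_{i-1})\}&&(0\le k<s_i,\ r\le j<rm^L).
\end{align*}
These events partition $\{D_1=\cdots=D_i=0\}$, and each index below $rs_{i+1}$ occurs once. The coordinate $z_i$ is independent of $z_1,\ldots,z_{i-1}$. In the first line, $Y_i=Y_{i-1}$ and the probability is multiplied by a factor in $[1-\eta_i,1]$. In the second line, apply \eqref{prob} and \eqref{value} conditionally on $z_1,\ldots,z_{i-1}$. This proves the claim.

\emph{Step 5: conclusion.} Put $n=rm^{dL}$ and $T=\rho^{n/2}$. By \eqref{choice} and \eqref{induct}, $\rho^k\le X^\circ<\rho^{k+1}$ on $\Omega_{d,k}$, and $\Pr(\Omega_{d,k})/\{(1-q)q^k\}$ lies in $[q,1/q]$. Given $t\in[1,T]$, choose the integer $j\le n/2$ with $\rho^j\le t<\rho^{j+1}$, so that $q^{j+1}<t^{-\alpha}\le q^j$. The event $\{X^\circ>t\}$ contains every $\Omega_{d,k}$ with $k>j$, and it is contained in the union of those with $k\ge j$. Since $q^{n-j-1}\le1-q$,
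\[
q^3t^{-\alpha}\le q(q^{j+1}-q^n)\le\Pr(X^\circ>t)\le q^{j-1}\le q^{-2}t^{-\alpha}.
\]
Apply Lemma~\ref{switch} with $\epsilon=(q^3-q^4)T^{-\alpha}$. The resulting ReLU network has width at most $66rmd$ and follows $t^{-\alpha}$ up to $T$ with factor $q^{-4}=A$. Since $\log T\ge m^{dL}$, this proves \eqref{goal}.

Now take $C\ge132r$. If $w\ge Cd$, use \eqref{goal} with $m=\lfloor w/(66rd)\rfloor$. If $C\le w\le Cd$, use it with $m=2$ and only $\lfloor w/C\rfloor$ of the latent coordinates. These choices give the two lower bounds.

Finally, reaching probability $\varepsilon$ means that $\log T=\alpha^{-1}\log(1/\varepsilon)$. By Proposition~\ref{pieces} and Theorem~\ref{range}(i), at least $\log_2\log(1/\varepsilon)-C$ units are needed. By \eqref{goal} with $m=2$, a total of $132rdL$ units suffices once $dL\ge\log_2\log T$. This can be arranged with $dL=O(\log\log T)$ and either $d=1$ or $L=2$.
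\end{proof}

\section{Reduction for Diffusion Models}

\begin{proof}[Proof of Theorem \ref{diffusion}]
The vector $z=(x_J,\epsilon_1,\ldots,\epsilon_J)$ is Gaussian. Suppose that $x_\tau$ is an affine function of $z$ on a convex Borel set $P$. The preimages of the pieces of $\hat f(\cdot,\tau)$ divide $P$ into at most $R$ convex Borel sets. By \eqref{ddpm}, $x_{\tau-1}$ is affine on each of them. Hence $z\mapsto x_0$ has at most $R^J$ pieces, and Theorems~\ref{gauss}--\ref{range} apply to this map.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bailey, B. \& Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. \emph{Adv. Neural Inf. Process. Syst.} 31.

Barlow, R. E. \& Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

Bartlett, P. L., Maiorov, V. \& Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 2159--2173.

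Bizeul, P., Klartag, B. \& Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

Carbery, A. \& Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

Eliazar, I. (2005). On geometric record times. \emph{Physica A} 348, 181--198.

Feldmann, A. \& Whitt, W. (1998). Fitting mixtures of exponentials to long-tail distributions to analyze network performance models. \emph{Perform. Eval.} 31, 245--279.

Ho, J., Jain, A. \& Abbeel, P. (2020). Denoising diffusion probabilistic models. \emph{Adv. Neural Inf. Process. Syst.} 33.

Huster, T., Cohen, J., Lin, Z., Chan, K., Kamhoua, C., Leslie, N., Chiang, C.-Y. \& Sekar, V. (2021). Pareto GAN: extending the representational power of GANs to heavy-tailed distributions. \emph{Proc. 38th Int. Conf. Mach. Learn.}

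Jaini, P., Kobyzev, I., Yu, Y. \& Brubaker, M. (2020). Tails of Lipschitz triangular flows. \emph{Proc. 37th Int. Conf. Mach. Learn.}

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Mont\'ufar, G., Pascanu, R., Cho, K. \& Bengio, Y. (2014). On the number of linear regions of deep neural networks. \emph{Adv. Neural Inf. Process. Syst.} 27.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. \emph{Acta Numer.} 8, 143--195.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Salmona, A., De Bortoli, V., Delon, J. \& Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? \emph{Adv. Neural Inf. Process. Syst.} 35.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.

Sauer, N. (1972). On the density of families of sets. \emph{J. Combin. Theory A} 13, 145--147.

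Seddik, M. E. A., Louart, C., Tamaazousti, M. \& Couillet, R. (2020). Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. \emph{Proc. 37th Int. Conf. Mach. Learn.}

Shoup, V. \& Smolensky, R. (1997). Lower bounds for polynomial evaluation and interpolation problems. \emph{Comput. Complexity} 6, 301--311.

Tam, E. \& Dunson, D. B. (2025). On the statistical capacity of deep generative models. arXiv:2501.07763.

Tam, E., Liu, Q., Engelhardt, B. \& Bai, R. (2026). Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.

Wiese, M., Knobloch, R. \& Korn, R. (2019). Copula \& marginal flows: disentangling the marginal from its joint. arXiv:1907.03361.
\par}

\end{document}
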